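# Empirical-bias bandwidths under unknown error correlation: the price of local adaptation on a regular grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruppert's empirical-bias bandwidth selector (EBBS) compares local polynomial fits at neighboring bandwidths, averages over nearby locations, and stops at a first local minimum. We show that a modification of this rule needs no variance estimate and is optimal in order when the error correlation is unknown. The setting is estimation at an interior point of a regular grid in $R^d$. The errors are linear in independent sub-Gaussian variables. Their covariance is comparable to a stationary one whose spectral density is, up to constants, decreasing and no steeper than that of long-memory noise with Hurst index $H\in[1/2,1)$.

For every regression function, the mean square error is within a factor of order $(\log n)^{2H}$ of the ideal tradeoff between local approximation error and true variance. No estimator achieves a factor of smaller order. The familiar factor $\log n$ is therefore only the case $H=1/2$. For power-law Gaussian errors we also find the adaptive rates for the function and its derivatives under a pointwise Hölder condition. If the errors are Gaussian, $H>1/2$, and only the growth of the spectral mass is restricted, the best factor is $\exp\{\Theta(\sqrt{\log n})\}$.

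**Key words and phrases.** Adaptive estimation, derivative estimation, local bandwidth, local regression, long-range dependence, oracle inequality, quasi-optimality.

**Short title.** Bandwidths under unknown correlation.

## 1 Introduction

Consider the regression model
$$Y_i=m(X_i)+\epsilon_i,\qquad X_i=i/N,\qquad i\in\{-N,\dots,N\}^d, \tag{1}$$
with $n=(2N+1)^d$ observations and centered errors that may be correlated and heteroscedastic. We wish to estimate $m(0)$, or a derivative $m^{(k)}(0)$ of order $\nu=k_1+\dots+k_d$. Another interior design point is treated by using the largest cube centered there.

Let $\widehat m^{(k)}(x;h)$ be the $k$th derivative at $x$ of the polynomial of degree $p\ge\nu$ fitted by least squares with weights $K\{(X_i-x)/h\}$. The superscript is omitted when $k=0$. The kernel $K$ is radial, positive on the open unit ball and zero elsewhere, and it has $r>d/2$ continuous derivatives. We assume $p+1\ge d/2$, which allows local linear fitting in up to four dimensions.

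Let $s(h)$ be the standard deviation of $\widehat m(0;h)$. Its bias is bounded by a constant times
$$b(h)=\inf_{\deg P\le p}\ \sup_{|u|\le h}|m(u)-P(u)|.$$
As in Goldenshluger and Nemirovski (1997), the benchmark is the *ideal risk*
$$R^2(m)=\inf_{h_*\le h\le1}\{b^2(h)+s^2(h)\}, \tag{2}$$
which depends on both $m$ and the error law. We take $h_*=N^{-1}\exp\{(\log n)^{2/3}\}$, so that only windows containing $n^{o(1)}$ points are excluded.

When $s(\cdot)$ is known, Lepski's method has mean square error $O(\log n)R^2(m)$, and the logarithm cannot be removed. See Lepski (1990), Brown and Low (1996), Lepski, Mammen, and Spokoiny (1997), and Goldenshluger and Nemirovski (1997). Later developments include Spokoiny and Vial (2009), Serdyukova (2012), and Chatterjee, Goswami, and Mukherjee (2024). In this literature the stochastic error is calibrated from a known or approximately known covariance, or from independence.

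Correlated errors are a well-known obstacle to bandwidth selection (Opsomer, Wang, and Yang 2001). Long memory changes the rate of convergence (Hall and Hart 1990; Wang 1996). Global bandwidths under dependence are studied by Hall, Lahiri, and Polzehl (1995). Johnstone and Silverman (1997) and von Sachs and MacGibbon (2000) use wavelet thresholds with a noise level estimated separately at each scale, which is reliable when the signal is sparse at that scale. An arbitrary $m$, however, can look like noise at many scales. To our knowledge, the cost of this ambiguity for local adaptation has not been determined.

Ruppert (1997) proposed EBBS, which estimates bias from the way the fit changes with $h$. It adds a variance term computed under independence, averages over a span of nearby locations, and takes the first local minimum. He left open both its convergence rates and its behavior for rough functions. We study a version of this rule, with the following results. The assumptions on the errors are given in section 2.2.

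1. An oracle inequality holds for every $m$, although no variance, correlation, or memory parameter is estimated (Theorem 1). A companion rule handles derivatives (Theorem 2).

2. When the spectral density is regular and its Hurst index is at most $H$, the rule loses a factor of order $(\log n)^{2H}$ against (2), and no estimator does better in order (Theorem 3). An estimator protected against long memory pays this price even when the errors are in fact independent.

3. Under a pointwise Hölder condition and power-law Gaussian errors, the rules attain the optimal adaptive rates. Unless the true memory is the longest one allowed, these are slower than the rates for known correlation (Theorem 4).

4. For Gaussian errors whose spectrum may contain lines, with $H>1/2$, the best factor is $\exp\{\Theta(\sqrt{\log n})\}$ (Theorem 5).

Several ingredients come from elsewhere. Minimizing the difference between successive estimates, with no variance term, is the quasi-optimality criterion of Tikhonov and Glasko (1965). Its optimality theory uses growth conditions on the noise resembling ours, together with a prior or a regularity condition on the signal (Bauer and Reiß 2008; Kindermann and Neubauer 2008). Raus and Hämarik (2018) study its local minimizers. Pooling about $\log n$ coefficients is familiar from block thresholding (Cai 1999). Our rule for derivatives is Lepski's rule with estimated thresholds. The lower bounds use the superefficiency reasoning of Lepski and of Brown and Low, but here the two hypotheses also disagree about which part of the data is noise.

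## 2 The algorithm

### 2.1 Estimating bias

Choose an integer $w_0\ge1$ and put $h_j=2^jw_0/N$ for $j\ge0$. Choose an integer span $\ell\ge0$, and let
$$M=(2\ell+1)^d,\qquad \lambda=\sqrt d\,\ell+2,\qquad J=\max\{j:\lambda h_j\le1\}.$$
Thus $\lambda$ has order $M^{1/d}$. For $j\le J$ and $z\in\{-\ell,\dots,\ell\}^d$ define
$$D_j(z)=\widehat m(h_jz;2h_j)-\widehat m(h_jz;h_j),\qquad Q_j=\Big\{M^{-1}\sum_zD_j^2(z)\Big\}^{1/2}. \tag{3}$$
Apart from a constant factor, $D_j(z)$ is the EBBS bias estimate based on two bandwidths and one bias term. The statistic $Q_j$ uses only data within distance $\lambda h_j$ of the origin.

### 2.2 Assumptions on the variance

Fix $H\in[1/2,1)$ and $B\ge8$, and put
$$a=d(1-H)\in(0,d/2].$$
For a finite symmetric measure $F$ on $[-\pi,\pi]^d$, let $\Sigma_F$ be the matrix with entries $\int\cos\{(i-i')^t\omega\}F(d\omega)$. We assume that, in the positive semidefinite order,
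$$\Sigma_F\le\mathrm{Cov}(\epsilon)\le B\,\Sigma_F \tag{4}$$
for some unknown $F$. Densities and integrals in $\omega$ refer to Lebesgue measure divided by $(2\pi)^d$.

Our main condition is that $F$ has a positive density $g$ with
$$B^{-1}\le\frac{g(\omega)}{g(\omega')}\le B\Big(\frac{|\omega'|}{|\omega|}\Big)^{d-2a},\qquad 0<|\omega|\le|\omega'|. \tag{S}$$
A weaker condition involves only $v(t)=F\{|\omega|\le t\}$:
$$B^{-1}(t'/t)^{2a}\le v(t')/v(t)\le B(t'/t)^d,\qquad 0<t\le t'\le\pi\sqrt d. \tag{V}$$
Integrating (S) shows that $v(|\omega|)$ has order $|\omega|^dg(\omega)$. Hence (S) implies (V) with a larger constant.

The class $\mathcal S$ consists of the error laws that satisfy (4) and (S) and have the following form. Each $\epsilon_i$ is a finite or infinite linear combination of independent variables $\zeta_1,\zeta_2,\dots$ with mean 0, variance 1, and $E\exp(\zeta_l^2/B^2)\le2$. The class $\mathcal V$ consists of the centered Gaussian laws that satisfy (4) and (V).

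For suitable $B$, the class $\mathcal S$ contains independent sub-Gaussian errors whose variances have bounded ratios. When $d=1$ it also contains invertible Gaussian ARMA errors, fractional Gaussian noise with any index in $[1/2,H]$, and independent sums of these. The noise level is unrestricted, and the apparent memory may change from one scale to another.

Below, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $d,p,K,H,B$. The symbol $\asymp$ denotes equality up to such constants, and $\|T\|=(ET^2)^{1/2}$.

### 2.3 Selecting bandwidths

Choose $0<\alpha\le a$ and $\kappa\ge1$. Let
$$\hat\jmath=\max\{j\le J:\ h_{l'}^\alpha Q_{l'}\le\kappa\,h_l^\alpha Q_l\ \text{ for all }l\le l'\le j\},\qquad \widehat m=\widehat m(0;h_{\hat\jmath}). \tag{5}$$
In words, the bandwidth is increased until $h_j^\alpha Q_j$ is about to exceed $\kappa$ times its running minimum. For $\kappa=1$ this is the first local minimum.

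No variance term is needed because the noise in $Q_j$ supplies one. While bias is negligible, $Q_j$ has the order of the true standard deviation $s(h_j)$, throughout $\mathcal S$.

By the *standard tuning* we mean $\alpha=a$, with $w_0$ and $\kappa$ sufficiently large constants and $M$ asymptotic to a sufficiently large multiple of $\log n$.

### 2.4 Derivatives

Let $Z_j=\widehat m^{(k)}(0;h_j)$ for $j\le J'=\max\{j:h_j\le1\}$, and define
$$t_j=M^{1/2}h_j^{-\nu}\min_{l\le\min(j,J)}(h_l/h_j)^aQ_l. \tag{6}$$
Let $\tilde\jmath$ be the first $j<J'$ with $|Z_{j+1}-Z_j|>t_j$, or $J'$ if there is none. The estimate is $\widetilde m^{(k)}=Z_{\tilde\jmath}$.

### 2.5 Remarks

Rule (5) is not the published EBBS. Its neighborhood grows in proportion to the bandwidth, its criterion is multiplied by $h^\alpha$, and it tolerates rises by the factor $\kappa$. It also omits the variance term and the final smoothing of the selected bandwidths.

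## 3 Theory of bandwidth selection

### 3.1 The noise in the fits

Write $s_j=s(h_j)$.

**Lemma 1** *Assume (4) and (V), and let $w_0$ exceed a sufficiently large constant.*

*(a) For $h_0\le h\le h'\le1$ we have $s^2(h)\asymp v\{1/(Nh)\}$ and $\mathrm{Var}\,\widehat m^{(k)}(0;h)\le Ch^{-2\nu}s^2(h)$. Moreover,*
$$c(h'/h)^a\le s(h)/s(h')\le C(h'/h)^{d/2}. \tag{7}$$

*(b) $\mathrm{Var}\,D_j(z)\asymp s_j^2$.*

*(c) Under (S), the covariance matrix of $\{D_j(z)\}_z$ has operator norm at most $Cs_j^2$.*

*(d) There is an integer $q\le C$ such that, for any set of indices $j$ spaced at least $q$ apart, the covariance matrix of $\{D_j(0)/s_j\}$ is at least $cI$.*

*Proof.* By (4) we may assume $\mathrm{Cov}(\epsilon)=\Sigma_F$. For a sequence $y$ on $Z^d$ write $\mathcal Fy(\omega)=\sum_iy_i\exp(\sqrt{-1}\,i^t\omega)$.

Put $w=Nh$. The fit at a design point $x$ whose window lies in the cube is $h^{-\nu}\sum_iW_w(i)Y_{Nx+i}$, where
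$$W_w(i)=w^{-d}K(i/w)P_w(i/w)$$
and $P_w$ is a polynomial of degree at most $p$. The normalized moment matrix is a Riemann sum with a positive definite limit, so $P_w$ converges to a polynomial $P_\infty$ as $w\to\infty$. Hence $\sum_i|W_w(i)|\le C$. Summing by parts $r$ times, along the largest coordinate of $\omega$, gives
$$|\mathcal FW_w(\omega)|\le C(1+w|\omega|)^{-r}. \tag{8}$$
For $k=0$, reproduction of polynomials also gives $|\mathcal FW_w(\omega)-1|\le C(w|\omega|)^{p+1}$.

(a) Since $2r>d$, (8) and (V) give
$$\int|\mathcal FW_w|^2dF\le C\sum_{l\ge0}2^{-2rl}v(2^l/w)\le Cv(1/w).$$
For $k=0$ we have $|\mathcal FW_w|\ge1/2$ when $w|\omega|\le c$, which gives the reverse bound. Then (7) follows from (V).

(b) From now on $k=0$. Let $w_j=Nh_j$. The frequency response of $D_j$ is $\Psi_j=\mathcal FW_{2w_j}-\mathcal FW_{w_j}$, and
$$|\Psi_j(\omega)|\le C\min\{(w_j|\omega|)^{p+1},(w_j|\omega|)^{-r}\}. \tag{9}$$
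The upper bound on the variance follows from (a).

The function $KP_\infty$ is radial and compactly supported. Thus $\mathcal FW_w(t/w)\to\varphi(|t|)$ locally uniformly, where $\varphi$ is entire, $\varphi(0)=1$, and $\varphi(y)\to0$ as $y\to\infty$. The entire function $\varphi(2y)-\varphi(y)$ cannot vanish identically, so it has no zero in some interval $(0,y_2]$ with $y_2\le1$.

Choose $y_1>0$ with $B(y_1/y_2)^{2a}\le1/2$. For large $w_0$ we have $|\Psi_j|\ge c$ on the shell $y_1<w_j|\omega|\le y_2$. By (V), this shell has $F$-measure at least $v(y_2/w_j)/2\ge cv(1/w_j)$.

(c) By (S), (9), and $2(p+1)\ge d$,
$$|\Psi_j(\omega)|^2g(\omega)\le Cw_j^ds_j^2(1+w_j|\omega|)^{-2r}.$$
For coefficients $y_z$, the substitution $t=w_j\omega$ therefore gives
$$\mathrm{Var}\sum_zy_zD_j(z)\le Cs_j^2\int_{R^d}|\mathcal Fy(t)|^2(1+|t|)^{-2r}dt\le Cs_j^2\sum_zy_z^2.$$
The last step uses periodicity, Parseval's identity, and $2r>d$.

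(d) For $l<j$ put $t=(w_lw_j)^{-1/2}$. By (9) and (V),
$$\int_{|\omega|\le t}|\Psi_l|^2dF\le C(w_lt)^{2a}s_l^2,\qquad \int_{|\omega|>t}|\Psi_j|^2dF\le C(w_jt)^{d-2r}s_j^2.$$
Apply the Cauchy–Schwarz inequality on each of the two regions. The correlation of $D_l(0)$ and $D_j(0)$ is then at most $C2^{-c(j-l)}$ in absolute value. For large $q$, the absolute off-diagonal entries in each row of the correlation matrix sum to at most $1/2$. Together with (b), this proves (d). ∎

### 3.2 Oracle inequalities

The next lemma isolates what rule (5) requires of its criterion. We will apply it to two different criteria.

**Lemma 2** *Let the error law belong to $\mathcal S$ or $\mathcal V$, and let $w_0$ be as in Lemma 1. Suppose that statistics $Q_j$, $j_{\min}\le j\le J$, and numbers $\mu,\gamma\ge1$ satisfy:*

*(i) $|D_j(0)|\le\mu Q_j$;*

*(ii) $\|Q_j\|\le\gamma\{s_j+b(\lambda h_j)\}$;*

*(iii) on an event $\Omega$ of probability at least $1-n^{-2}$, we have $s_j/\gamma\le Q_j\le\gamma\{s_j+b(\lambda h_j)\}$ for all $j$.*

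*Apply (5) to these indices, with $\kappa$ at least a sufficiently large constant times $\gamma^2$. Then, for $\lambda h_{j_{\min}}\le h\le h'\le1$,*
$$\|\widehat m-m(0)\|\le Cb(h')+C\Big\{1+\frac{\kappa\mu\gamma}{\alpha}\Big(\frac h{\lambda h'}\Big)^\alpha\Big\}\{b(h)+s(h/\lambda)\}.$$

*Proof.* Put $Z_j=\widehat m(0;h_j)$, $\xi_j=Z_j-EZ_j$, and $\Delta=b(h)+s(h/\lambda)$. Let $j_1$ be the largest index with $\lambda h_{j_1}\le h$. Let $j_2\ge j_1$ be the largest integer with $h_{j_2}\le h'$. By (7) and (ii), $s_{j_1}\le C\Delta$ and $\|Q_{j_1}\|\le C\gamma\Delta$.

We first show that stopping late does little harm. If $\hat\jmath>j_2$, then (i) and (5) give
$$|Z_{\hat\jmath}-Z_{j_2}|\le\mu\sum_{j=j_2}^{\hat\jmath-1}Q_j\le\mu\kappa Q_{j_1}\sum_{j\ge j_2}2^{-\alpha(j-j_1)}\le\frac{C\mu\kappa}\alpha\Big(\frac h{\lambda h'}\Big)^\alpha Q_{j_1}.$$
This has the required norm. Each $Z_j$ with $j\le j_2$ has bias at most $Cb(h')$. It remains to prove that $\|\xi_{\min(\hat\jmath,j_2)}\|\le C\Delta$.

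Let $j_0$ be the first index $j\ge j_{\min}$ at which either $s_j\le b(h)$ or $j=j_1$. Then $s_{j_0}\le C\Delta$. We claim that $\hat\jmath\ge j_0$ on $\Omega$.

This is trivial if $j_0=j_{\min}$. Otherwise (7) gives $b(\lambda h_j)\le b(h)\le Cs_j$ for all $j\le j_0$. Since $\alpha\le a$, on $\Omega$ and for $l\le l'\le j_0$ we have
$$h_{l'}^\alpha Q_{l'}\le C\gamma h_{l'}^\alpha s_{l'}\le C\gamma h_l^\alpha s_l\le C\gamma^2h_l^\alpha Q_l.$$
This proves the claim.

On $\Omega$, therefore, $|\xi_{\min(\hat\jmath,j_2)}|\le\sum_{j=j_0}^{j_2}|\xi_j|$. By (7), this sum has norm at most $Cs_{j_0}$. For the complement of $\Omega$, use $E\xi_j^4\le Cs_j^4$ and Hölder's inequality:
$$\Big\|1_{\Omega^c}\sum_{j\le j_2}|\xi_j|\Big\|\le Cs_0n^{-1/2}\le Cs_{j_0}.$$
The last inequality is again (7). ∎

**Theorem 1** *There are constants $C_0$ and $C$ such that the following holds whenever $w_0\ge C_0$, $\kappa\ge C_0$, $M\ge C_0\log n$, and $0<\alpha\le a$. For every function $m$, every error law in $\mathcal S$, and all $\lambda h_0\le h\le h'\le1$, the estimator defined by (3) and (5) satisfies*
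$$\|\widehat m-m(0)\|\le Cb(h')+C\Big\{1+\frac\kappa\alpha M^{1/2-\alpha/d}\Big(\frac h{h'}\Big)^\alpha\Big\}\{b(h)+s(h/\lambda)\}. \tag{10}$$
*In particular, with the standard tuning and for large $n$,*
$$E\{\widehat m-m(0)\}^2\le C(\log n)^{2H-1}\inf_{h_*\le h\le1}\{b^2(h)+s^2(h)\log n\}\le C(\log n)^{2H}R^2(m). \tag{11}$$

*Proof.* We verify Lemma 2 with $j_{\min}=0$, $\mu=M^{1/2}$, and $\gamma=C$. Condition (i) is immediate. Both fits in $D_j(z)$ reproduce polynomials, so $|ED_j(z)|\le Cb(\lambda h_j)$. Lemma 1(b) then gives (ii).

For (iii), write the vector $\{D_j(z)\}_z$ as $y+\Gamma\zeta$, where $y$ is its mean. By Lemma 1(b,c), the Hilbert–Schmidt and operator norms of $\Gamma$ satisfy
$$|\Gamma|_{HS}^2\asymp Ms_j^2,\qquad |\Gamma|_{op}^2\le Cs_j^2.$$
Rudelson and Vershynin (2013, Theorem 2.1) prove that, for independent standardized variables with bounded sub-Gaussian norms,
$$\Pr\big\{\big||\Gamma\zeta|-|\Gamma|_{HS}\big|>t\big\}\le2\exp(-ct^2/|\Gamma|_{op}^2). \tag{12}$$
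The inequality extends to infinitely many $\zeta_l$ by taking limits. It gives the upper bound on $Q_j$ outside an event of probability $2e^{-cM}$.

For the lower bound, let $\zeta'$ be an independent copy of $\zeta$. If both $|y+\Gamma\zeta|$ and $|y+\Gamma\zeta'|$ are at most $|\Gamma|_{HS}/4$, then $|\Gamma(\zeta-\zeta')/\sqrt2|<|\Gamma|_{HS}/2$. Applying (12) to $(\zeta-\zeta')/\sqrt2$ and taking a square root gives
$$\Pr(Q_j<cs_j)\le2e^{-cM}, \tag{13}$$
whatever $m$ may be. A union bound over $j$ proves (iii), and (10) follows.

For (11), take $h'=h$ and use $s(h/\lambda)\le CM^{1/2}s(h)$ and $1-2a/d=2H-1$. ∎

Knowledge of $H$ and $B$ can be dispensed with at a small cost. Take $w_0$, $\kappa$, and $1/\alpha$ of order $\log\log n$, and $M$ of order $\log n\log\log n$. Then (10) bounds the mean square error by $C(\log n)^2(\log\log n)^6R^2(m)$. This holds for each class $\mathcal S$ once $n$ is large enough.

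The EBBS variance term can also be kept. Adding to $Q_j^2$ a nonrandom number between $0$ and $Cs_j^2$ preserves (i)–(iii). By (4) and (V), the variance computed as though the errors were independent is such a number.

For derivatives, the role of $b$ is played by
$$b_k(h)=\sup_{0<t\le h}t^{-\nu}\inf_P\ \sup_{|u|\le t}|m(u)-P(u)|,$$
where $P$ has degree at most $p$ and $P^{(k)}(0)=m^{(k)}(0)$.

**Theorem 2** *There are constants $C_0$ and $C$ such that the following holds whenever $w_0\ge C_0$ and $M\ge C_0\log n$. For every $m$ with $m^{(k)}(0)$ defined, every error law in $\mathcal S$, and all $\lambda h_0\le h\le h'\le1$,*
$$\|\widetilde m^{(k)}-m^{(k)}(0)\|\le Cb_k(h')+CM^{1/2-a/d}\Big(\frac h{h'}\Big)^a(h')^{-\nu}\{b(h)+s(h/\lambda)\}. \tag{14}$$

*Proof.* Let $Z_j$ be as in section 2.4 and $\xi_j=Z_j-EZ_j$. Define $j_1$ and $j_2$ as in Lemma 2. Each $Z_j$ with $j\le j_2$ has bias at most $Cb_k(h')$.

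Suppose first that $\tilde\jmath\ge j_2$. Since $t_{j+1}\le2^{-a}t_j$, the error is at most $Cb_k(h')+|\xi_{j_2}|+Ct_{j_2}$. Taking $l=j_1$ in (6) bounds $\|t_{j_2}\|$ by the last term of (14). Lemma 1(a) gives the same bound for $(h')^{-\nu}s(h')$, and hence for $\|\xi_{j_2}\|$.

Now suppose that $\tilde\jmath<j_2$. By (13), (7), and the sub-Gaussian tail bound, outside an event of probability $C(J'+1)e^{-cM}$ we have
$$t_j\ge cM^{1/2}h_j^{-\nu}s_j\ge2(|\xi_j|+|\xi_{j+1}|)\qquad\text{for all }j<J'.$$
The stopping condition then gives $t_{\tilde\jmath}\le Cb_k(h')+t_{\tilde\jmath}/2$. Thus $|\xi_{\tilde\jmath}|\le Cb_k(h')$, and the error is at most $Cb_k(h')$.

On the exceptional event the error is at most $Cb_k(h')+\sum_{j\le j_2}|\xi_j|$. The $L^4$ norm of this sum is at most $CN^{\nu+d/2}(h')^{-\nu}s(h')$. For large $C_0$, Hölder's inequality shows that it contributes at most $C(h')^{-\nu}s(h')$. ∎

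## 4 Examples and lower bounds

### 4.1 Noise that imitates signal

The lower bounds compare two explanations of the same data. In the first, $m=0$ and the errors have an extra long-memory component. In the second, that component belongs to $m$, except near the origin, where it is removed and a bump is inserted.

Under the first explanation, two rare events must occur. The extra component must be quiet on about $\log n$ small cells, which conceals its size near the origin. It must also make an excursion of about $\sqrt{\log n}$ standard deviations. Together these cost only a small power of $n$ in probability.

For $a\le A\le d/2$, let $G_A$ be the stationary Gaussian error law with spectral density $g_A(\omega)=|\omega|^{2A-d}$. It belongs to $\mathcal S$ and has $s(h)\asymp(Nh)^{-A}$. Under $G_{d/2}$ the errors are iid $N(0,1)$.

Fix a smooth function $\psi$ that vanishes outside the unit ball and equals $u^k/k!$ for $|u|\le1/2$. In this section constants may also depend on the fixed exponents in the statements.

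**Lemma 3** *Fix $A\in[a,d/2]$, $\beta>0$, and $\gamma_0>0$. There is a $\delta\in(0,1]$ such that the following holds for large $n$. Let*
$$\Lambda=(\delta\log n)^{1/d},\quad \Lambda/N\le h\le h'\le1,\quad \rho=Nh/\Lambda,\quad 0<\theta\le\rho^{-A}\Lambda^{d/2-a}(h/h')^a,$$
*and put $\vartheta=\theta(h')^{-\nu}$. There is a Gaussian law $G\in\mathcal S$ with*
$$s(h'')\le C\rho^{-A}(h/h'')^a,\qquad h\le h''\le1, \tag{15}$$
*and with the following property. Suppose that an estimator $T$ has $\|T\|\le n^{-\gamma_0}\vartheta$ when $m=0$ and the error law is $G$. Then, under $G_A$, we have $\|T-m^{(k)}(0)\|\ge\vartheta/3$ for some function*
$$m(u)=\theta\psi(u/h')+e(u),\qquad |e(u)|\le\tfrac12\rho^{-A}(|u|/h)^\beta\,1\{|u|>h\}. \tag{16}$$

*Proof.* Put $w=Nh$ and $w'=Nh'$, so that $1\le\rho\le w\le w'$.

*The error law.* Let $U$ be a stationary centered Gaussian field on $Z^d$ with spectral density
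$$\rho^{-2(A-a)}g_a(\omega)\,1\{\rho|\omega|\le1\}.$$
Then $\mathrm{Var}\,U_i\asymp\rho^{-2A}$. Let the weights $\phi_i$ be proportional to $K(i/\rho)$ and sum to one. They satisfy (8) with $\rho$ in place of $w$. Also $|\mathcal F\phi|\le1$ everywhere, and $\mathcal F\phi\ge\cos1>1/2$ when $\rho|\omega|\le1$.

Put $\eta=\phi*U$. Let $G$ be the law of $\eta+\epsilon^0$, where $\epsilon^0$ has law $G_A$ and is independent of $U$. Its spectral density $g$ satisfies
$$\bar g/4\le g\le2\bar g,\qquad \bar g=\max\{g_A,\ \rho^{-2(A-a)}g_a\}.$$
Since $\bar g$ satisfies (S) with constant 1, $g$ satisfies it with constant 8. Lemma 1(a) gives (15).

*The regression function.* Define truncation levels and a truncated field by
$$\tau_i=2^{-\beta-1}\rho^{-A}(|i|/w)^\beta1\{|i|>2w\},\qquad \widetilde U_i=U_i1\{|U_i|<\tau_i\}.$$
Put $\tilde\eta=\phi*\widetilde U$. Let $e(X_i)=\tilde\eta_i$, and let $e=0$ off the design. Since $\phi$ is supported in $|i|\le\rho\le w$, every realization of $e$ satisfies (16). In particular, $m^{(k)}(0)=\vartheta$.

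For any fixed $q>0$ and $|i|>2w$, the Gaussian moment bounds give
$$E(U_i-\widetilde U_i)^2\le E|U_i|^{q+2}/\tau_i^q\le C\rho^{-2A}(w/|i|)^{q\beta}.$$
Taking $q\beta>d$ and including the indices $|i|\le2w$, we obtain
$$\sum_iE(U_i-\widetilde U_i)^2\le C\rho^{-2A}w^d. \tag{17}$$

*The divergence.* Put $f_i=\theta\psi(i/w')$. Let $\mathsf P_0$ and $\mathsf P_1$ be the laws, on the design, of
$$Y=\eta+\epsilon^0\qquad\text{and}\qquad Y=f+\tilde\eta+\epsilon^0.$$
Only finitely many $U_i$ are involved, so we may write $\eta=\Phi U$ for a matrix $\Phi$. Let $\Sigma_0$, $\Sigma_\eta$, and $\Sigma_U$ be the covariance matrices of $\epsilon^0$, $\eta$, and $U$. Put $\Sigma=\Sigma_0+\Sigma_\eta$ and $y=\Sigma^{-1}f$.

Adjoin a latent variable $V$, equal to $U$ in the first experiment and to $U+\Sigma_U\Phi^ty$ in the second. The divergence between the two laws of $V$ is $y^t\Sigma_\eta y/2$. Given $V$, the data are normal with covariance $\Sigma_0$. Their mean is $\Phi V$ in the first experiment and $\Phi V+\Sigma_0y+\tilde\eta-\eta$ in the second. The chain rule for Kullback–Leibler divergence gives
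$$\mathrm{KL}(\mathsf P_1,\mathsf P_0)\le f^t\Sigma^{-1}f+E\,(\eta-\tilde\eta)^t\Sigma_0^{-1}(\eta-\tilde\eta). \tag{18}$$

We bound both terms by the same fact. Suppose a covariance matrix $\Sigma$ on the design has spectral density $g$, and $x$ is a finitely supported sequence on $Z^d$. Then the restriction of $x$ to the design satisfies $x^t\Sigma^{-1}x\le\int|\mathcal Fx|^2/g$. Indeed, $(z^tx)^2\le(z^t\Sigma z)\int|\mathcal Fx|^2/g$ for every $z$ supported on the design.

Summation by parts gives $|\mathcal Ff(\omega)|\le C\theta(w')^d(1+w'|\omega|)^{-d}$. Also $1/g\le4\rho^{2(A-a)}|\omega|^{d-2a}$. Hence the first term of (18) is at most
$$C\theta^2\rho^{2A}(w'/\rho)^{2a}\le C\Lambda^d.$$
Next, $|\mathcal F\phi|^2/g_A\le C\rho^{2A-d}$, because $0\le d-2A\le2r$. By Parseval's identity and (17), the second term is at most $C(w/\rho)^d=C\Lambda^d$. Thus
$$\mathrm{KL}(\mathsf P_1,\mathsf P_0)\le C\delta\log n.$$

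*The risk.* Let $E_0=\{T>\vartheta/2\}$. By hypothesis, $\mathsf P_0(E_0)\le4n^{-2\gamma_0}$. Applying the data processing inequality to the indicator of $E_0$ gives
$$\mathsf P_1(E_0)\le\frac{C\delta\log n+\log2}{2\gamma_0\log n-\log4}\le\frac12$$
for small $\delta$ and large $n$. The mean square error under $G_A$, averaged over the random function $m$, is therefore at least $\vartheta^2/8$. Some realization of $m$ has the stated property. ∎

### 4.2 Spatial adaptation

For a class $\mathcal E$ of error laws, define the price of local adaptation as
$$\Pi_n(\mathcal E)=\inf_T\ \sup\ \frac{E\{T-m(0)\}^2}{R^2(m)}.$$
The infimum is over all estimators, and the supremum is over all bounded $m$ and all laws in $\mathcal E$.

**Theorem 3** *For $1/2\le H<1$ and $B\ge8$,*
$$\Pi_n(\mathcal S)\asymp(\log n)^{2H}\qquad\text{as }n\to\infty,$$
*and rule (5) with the standard tuning attains this order.*

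*More specifically, suppose that an estimator's risk ratio at $m=0$ is at most $(\log n)^2$ under every Gaussian law in $\mathcal S$. Then, for large $n$, its ratio under iid $N(0,1)$ errors is at least $c(\log n)^{2H}$ for some $m$.*

*Proof.* The upper bound is (11). Since $H<1$, the lower bound follows from the second assertion.

Apply Lemma 3 with $k=0$, $A=d/2$, $\beta=1$, $\gamma_0=a/(4d)$, and $h=h'=N^{-1/2}$. Take
$$\theta=\rho^{-d/2}\Lambda^{d/2-a}=(Nh)^{-d/2}(\delta\log n)^H.$$
Under $G$, (15) gives $R(0)\le s(1)\le C\theta N^{-a/2}$. Hence $\|T\|\le R(0)\log n\le n^{-\gamma_0}\theta$ for large $n$.

The lemma now supplies an $m$ with mean square error at least $\theta^2/9$ under iid errors. This $m$ is constant on $|u|\le h/2$, so $R^2(m)\le s^2(h/2)\le C(Nh)^{-d}$. The ratio is at least $c(\log n)^{2H}$. ∎

### 4.3 Rough functions

For $\nu<\beta\le p+1$, let $\mathcal H_\beta$ be the class of functions with $|m(u)-P(u)|\le|u|^\beta$ on $[-1,1]^d$, for some polynomial $P$ of degree less than $\beta$. Here $m^{(k)}(0)$ means $P^{(k)}(0)$. Smoothness is required only at the origin. Ruppert's example $m(u)=|u|$ belongs to $\mathcal H_1$. Define
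$$\bar h=N^{-A/(\beta+A)}(\log n)^{\frac1d\left(\frac A{\beta+A}+\frac{d/2-a}{\beta+a}\right)}. \tag{19}$$

**Theorem 4** *Let $a\le A\le d/2$ and $\nu<\beta\le p+1$.*

*(a) With the standard tuning, which involves neither $A$ nor $\beta$, we have under $G_A$ and for large $n$*
$$\sup_{m\in\mathcal H_\beta}\|\widetilde m^{(k)}-m^{(k)}(0)\|\le C\bar h^{\beta-\nu}.$$
*For $k=0$ the same bound holds for $\widehat m$.*

*(b) Let $T_n$ be estimators such that, for some $\beta'>\beta$,*
$$\|T_n\|\le n^{o(1)}\inf_{h_*\le t\le1}t^{-\nu}\{t^{\beta'}+s(t)\}\qquad\text{at }m=0, \tag{20}$$
*uniformly over the Gaussian laws in $\mathcal S$. Then, under $G_A$ and for large $n$,*
$$\sup_{m\in\mathcal H_\beta}\|T_n-m^{(k)}(0)\|\ge c\bar h^{\beta-\nu}.$$

Condition (20) asks only that the zero function be estimated nearly as well as the bias–variance tradeoff for a smoother class would allow. Both of our estimators satisfy it, by Theorems 1 and 2 with $h=h'=1$.

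*Proof.* For $\Lambda=(\delta\log n)^{1/d}$ with $\delta$ fixed, put
$$h=(\Lambda/N)^{A/(\beta+A)},\qquad h'=h\Lambda^{(d/2-a)/(\beta+a)}.$$
Then $h'$ has the order of $\bar h$, and
$$(Nh/\Lambda)^{-A}=h^\beta,\qquad \Lambda^{d/2-a}(h/h')^ah^\beta=(h')^\beta. \tag{21}$$

(a) Take $\delta=1$. On $\mathcal H_\beta$ we have $b(t)\le t^\beta$ and $b_k(t)\le t^{\beta-\nu}$. Also $s(h/\lambda)\asymp h^\beta$. Substitute these bounds and (21) into (10) and (14).

(b) Take $\theta=c_1(h')^\beta$ with $c_1\le1$. By (21), this is allowed in Lemma 3. Since $\nu<\beta$, we have $|\psi(u)-u^k/k!|\le C|u|^\beta$ for all $u$. For small $c_1$, every function (16) therefore belongs to $\mathcal H_\beta$.

Choose $\chi\in(0,1)$ with $(1-\chi)\beta'>\beta$, and put $h''=h^{1-\chi}$. For large $n$ we have $\max(h',h_*)\le h''\le1$. By (15) and (20), under $G$,
$$\|T_n\|\le n^{o(1)}(h')^{-\nu}\{h^{(1-\chi)\beta'}+h^{\beta+\chi a}\}\le n^{-\gamma_0}\vartheta.$$
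Here $\gamma_0>0$ can be chosen independently of $\delta\le1$, because $h$ is at most a fixed negative power of $n$. Take $\delta$ from Lemma 3 for this $\gamma_0$. The lemma gives the lower bound $\vartheta/3\ge c\bar h^{\beta-\nu}$. ∎

When $a=A$, the exponent of $\log n$ in (19) is $1/(2\beta+2A)$, which is Lepski's exponent for known noise. It is strictly larger whenever $a<A$. For example, take $d=1$, $\beta=2$, $k=0$, and independent errors. Known independence permits the adaptive rate $n^{-2/5}(\log n)^{2/5}$. Protection against Hurst indices up to $3/4$ changes it to $n^{-2/5}(\log n)^{28/45}$.

## 5 Further topics

### 5.1 Spectra with lines

Under (V) alone, the noise at each scale may be a single sinusoid with random amplitude. Averaging over locations then gives no replication, but we can pool over bandwidths instead. Take $\ell=0$, so that $\lambda=2$, and apply (5) with $\alpha=a$ to
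$$Q_j=\max_{j-L\le l\le j}|D_l(0)|,\qquad L\le j\le J. \tag{22}$$

**Theorem 5** *Let $1/2<H<1$, and let $B$ exceed a constant depending on $d$ and $H$. For large $n$,*
$$\exp(c\sqrt{\log n})\le\Pi_n(\mathcal V)\le\exp(C\sqrt{\log n}).$$
*The upper bound is attained by (5) and (22), with $L$ and $\log\kappa$ suitable multiples of $\sqrt{\log n}$.*

*Proof of the upper bound.* We verify Lemma 2 with $j_{\min}=L$, $\mu=1$, and $\gamma=e^{CL}$. Condition (i) is immediate.

For $j-L\le l\le j$, the variable $D_l(0)$ has mean at most $Cb(2h_j)$ in absolute value and standard deviation at most $C2^{dL/2}s_j$. This gives (ii). A normal variable is more than $L$ standard deviations from its mean with probability at most $2e^{-L^2/2}$, which controls the upper bound in (iii).

For the lower bound, choose at least $L/q$ indices in $[j-L,j]$ spaced $q$ apart. By Lemma 1(d), the joint density of the corresponding $D_l(0)/s_l$ is bounded by $C$ raised to their number. Since $s_j\le Cs_l$, for large $L$ we get
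$$\Pr(Q_j\le e^{-L}s_j)\le(Ce^{-L})^{L/q}\le e^{-cL^2}.$$
Thus (iii) holds when $L$ is a large multiple of $\sqrt{\log n}$. Also $2h_L\le h_*$ for large $n$. Lemma 2, with $\kappa=C\gamma^2$ and $h'=h$, gives $\|\widehat m-m(0)\|\le e^{CL}R(m)$.

*Proof of the lower bound.* Put $\rho=N^{1/2}$, $\omega_l=2^{-l}/\rho$, and $\tau_l=\rho^{-d/2}2^{-al}$. With independent standard normal coefficients, define
$$\eta(u)=\sum_{l\ge0}\tau_l\{\zeta_l\cos(\omega_lNu_1)+\zeta_l'\sin(\omega_lNu_1)\}.$$
Let $G$ be the law of $\eta(X_i)$ plus independent $N(0,1)$ errors. Its spectral measure has $v(t)\asymp\max(t^d,\rho^{2a-d}t^{2a})$, with constants depending only on $a$ and $d$. Thus $G\in\mathcal V$ for large $B$. Under $G$,
$$R(0)\le s(1)\le C\rho^{-d/2}N^{-a/2}. \tag{23}$$

Now let $L=\lfloor\delta\sqrt{\log n}\rfloor$, and let $E_1$ be the event that
$$\max_{l<L}\max(|\zeta_l|,|\zeta_l'|)\le2^{-dL},\qquad \sum_{l\ge L}\tau_l\zeta_l\ge\tau_L,\qquad \sum_{l\ge L}\tau_l(|\zeta_l|+|\zeta_l'|)\le C_1\tau_L.$$
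The second requirement has probability above $0.15$. For large $C_1$, the third fails with probability at most $0.05$. Both are independent of the first, so $\Pr(E_1)\ge e^{-CL^2}$.

Put $\chi=(d-2a)/(d+2)>0$ and $h=\rho2^{(1-\chi)L}/N$. For large $n$, $h$ lies in $[h_*,1]$. On $E_1$ we have $\eta(0)\ge\tau_L/2$ and
$$\sup_{|u|\le h}|\eta(u)-\eta(0)|\le C\rho^{-d/2}2^{-dL}+C\tau_L\omega_LNh\le C\tau_L2^{-\chi L}.$$
Also $(Nh)^{-d/2}=\tau_L2^{-\chi L}$. Regard $\eta$ as the regression function, observed with iid errors. Its ideal risk on $E_1$ then satisfies $R(\eta)\le C\tau_L2^{-\chi L}$.

Suppose that an estimator $T$ has risk ratio at most $c_22^{2\chi L}$ throughout $\mathcal V$, where $c_2$ is small. Chebyshev's inequality gives $\Pr(T\ge\tau_L/4\mid\eta)\ge1/2$ on $E_1$.

Unconditionally, the same data have regression function $0$ and error law $G$. Their risk satisfies $ET^2\ge c\tau_L^2e^{-CL^2}$. By (23), the risk ratio in this model is at least $c2^{-2aL}e^{-CL^2}N^a$. For small $\delta$ and large $n$, this exceeds $N^{a/2}$, contradicting the supposed bound. Hence $\Pi_n(\mathcal V)\ge c_22^{2\chi L}$. ∎

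### 5.2 How large must the span be?

Theorem 1 pools a multiple of $\log n$ locations. With the other tuning constants fixed, a smaller order does not suffice even for independent errors.

**Proposition 1** *Let $m=0$ and let the errors be iid $N(0,1)$. Fix $\alpha$, $\kappa$, and a sufficiently large $w_0$. The estimator defined by (3) and (5) satisfies $E\widehat m^2\ge ce^{-CM}$, where the constants may depend on these fixed values. If $M=o(\log n)$, its mean square error is therefore at least $n^{-o(1)}$, while $R^2(0)\asymp n^{-1}$.*

*Proof.* The variables $\widehat m(0;h_0)$ and $Q_0$ use only observations whose first coordinate is at most $(\ell+2)h_0$. With probability at least $c$, we have both $|\widehat m(0;h_0)|\ge c$ and $Q_0\le C$.

Let $z=(\ell,0,\dots,0)$. The function $KP_\infty$ does not vanish identically on $\{u_1>1/2\}$. For large $w_0$, therefore, $D_1(z)$ puts a fixed nonzero weight on an observation outside this half-space. Given the data in the half-space, $D_1(z)$ is normal with variance at least $c$.

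Its absolute value thus exceeds $C\kappa M^{1/2}$ with conditional probability at least $ce^{-CM}$. On the intersection of these events, $Q_1>\kappa Q_0$, so $\hat\jmath=0$ and $|\widehat m|\ge c$. ∎

## 6 Conclusions

Two practical devices in EBBS, averaging over a span and stopping at the first minimum, turn out to be the basis of an optimal procedure. Averaging makes the empirical bias carry its own variance term. The stopping rule, with the factor $h^\alpha$, controls the bias of an arbitrary regression function. Over the class $\mathcal S$ the resulting price is $(\log n)^{2H}$, and this order cannot be improved. Over the Gaussian class $\mathcal V$ with $H>1/2$, pooling over bandwidths gives the best possible order for the logarithm of the price.

The results concern interior points of a regular grid, and the benchmark (2) uses local approximation error rather than exact bias. Irregular designs, boundary points, and heavy-tailed or antipersistent errors are not covered. We have shown that suitable tuning constants exist, but have not calibrated them by simulation.
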